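# LIMITS OF RANK-ONE UPDATES AND SURROGATE CUTS IN THE ELLIPSOID ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We ask how fast the ellipsoid algorithm can be when its cuts and the parameters of its rank-one update are chosen freely, subject to a mild limit on the growth of volume. Suppose each surrogate cut combines at most $s$ inequalities, with $n/s$ large. On a simple linear program in $n$ variables, $\Omega((n/s)^{3/2}\ln(1/\epsilon))$ iterations are then needed before the ellipsoid bounds the optimal value to within a small $\epsilon$, as long as this number is subexponential in $n/s$. Explicit runs attain the bound for every $s$. For $s=1$ we give an algorithm of the same type that achieves the exponent $3/2$, in place of the classical $2$, on all bounded full-dimensional problems with $O(n)$ constraints. An example shows that the lower bound fails for rank-two updates.

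*Key words:* Ellipsoid Algorithm, Linear Programming, Deep Cuts, Surrogate Cuts, Lower Bounds.

## 1. Introduction

This paper examines how many iterations of the ellipsoid algorithm can be saved by a better choice of cuts and step lengths. The algorithm is due to Yudin and Nemirovskii [15] and Shor [13], and Khachiyan [8] used it to solve linear programs in polynomial time. Each iteration replaces an ellipsoid $E_k$ by the smallest ellipsoid containing $E_k\cap H_k$, where $H_k$ is a half-space containing the optimal solutions.

Goldfarb and Todd [5] described several ways to accelerate it. These include deep cuts, objective function cuts deepened by a line search, and surrogate cuts, which are nonnegative combinations of the given inequalities. They derived the new ellipsoid as the smallest member of a one-parameter family, and they also considered steps that leave its shape unchanged. Their guarantee [5, Theorem 5.1] is nevertheless the one for central cuts: about $2n^2$ iterations for each factor $\mathrm e$ in accuracy.

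We allow all of these devices, and we no longer require the new ellipsoid to be the smallest. The parameters of the rank-one update may be chosen in any valid way, even with knowledge of the solution. We require only that the run be *tame*, a limit on the growth of volume which holds whenever the volumes do not increase. Some such limit is necessary. Our results, all in exact arithmetic, are as follows.

(a) Consider minimizing the sum of $n$ nonnegative variables with cuts that combine at most $s$ inequalities. Let $N=(n+1)/s$ exceed an absolute constant. Every tame run needs
$$\min\{\mathrm e^{\Omega(N)},\ \Omega(N^{3/2}\ln(1/\epsilon))\}$$
iterations before its ellipsoid bounds the optimal value to within $\epsilon$. Here $E_0$ lies between the balls of radii $1$ and $R$ about the solution, and $\epsilon$ is at most a fixed negative power of $nR$.

(b) For every $s$, a run with decreasing volumes attains the rate $N^{3/2}$ on this problem. It uses a suitable $E_0$ and objective cuts at the optimal value.

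(c) A tame algorithm with single-inequality cuts solves every bounded full-dimensional problem with $m\ge n$ constraints in $O(m^{3/2}L)$ iterations and $O(m^{7/2}L)$ operations. Here $L$ is the usual logarithmic factor. For $m=O(n)$, both counts improve on those of [5] by a factor $\sqrt n$.

(d) With rank-two updates, a suitable $E_0$ and $n+1$ a power of two, the problem in (a) needs only $O(n\ln n\,\ln(n/\epsilon))$ single-inequality cuts.

The lower bound concerns the thickness of the ellipsoids, on which both the stopping test and the convergence proof of [5] depend. It does not prevent a method from guessing a good point that it cannot certify.

Section 2 defines the runs under study. Section 3 proves (a), Section 4 gives the algorithm of (c), and Section 5 constructs the examples (b) and (d).

We close this section by placing these results among earlier work. The first variants of the algorithm are surveyed in [1], and Goffin [4] studied the deepest-cut method. We describe ellipsoids by sums of products of linear inequalities, as Burrell and Todd [2] do. Lamperski, Freund and Todd [9] gave up minimum volume in order to certify infeasibility. Their bounds are of order $mn$ and $m^2$ per digit, and our count of weight increases in Section 4 resembles their potential function. Todd [14] viewed the method as coordinate descent and observed iteration counts growing roughly as $n^{1.7}$. We know of no earlier subquadratic guarantee for runs in our sense, and of no lower bound for freely chosen parameters.

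Section 4 borrows three further ideas. Rodomanov and Nesterov [12] keep a linear term apart from the quadratic that defines the ellipsoid, and test the minimizer of the sum. Rescaling algorithms [3, 6] alternate cheap relaxation steps with changes of metric. Karmarkar [7] postpones a rank-one update until enough change has accumulated. The steps in example (b) are an ellipsoidal form of the reflections of Motzkin and Schoenberg [11]. Methods that retain many cuts, such as [10], are faster than the algorithm in (c) and lie outside our model.

## 2. Cuts and runs

Let $E_k=\{x\mid (x-x_k)^{\mathrm T}B_k^{-1}(x-x_k)\le1\}$ be an ellipsoid in a Euclidean space of dimension $n\ge2$, and let $H_k=\{x\mid a^{\mathrm T}x\le\beta\}$. The updates of [5] have the form
$$x_{k+1}=x_k-\tau\frac{B_ka}{(a^{\mathrm T}B_ka)^{1/2}},\qquad B_{k+1}=\delta\Big(B_k-\sigma\frac{B_kaa^{\mathrm T}B_k}{a^{\mathrm T}B_ka}\Big).\tag{2.1}$$
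We call (2.1) a *rank-one step* if $\tau$ is real, $\delta>0$, $0\le\sigma<1$ and $E_{k+1}\supseteq E_k\cap H_k$. The center need not violate the cut. A *run* is a sequence of such steps.

Choose $\Delta_0>0$, and set $\Delta_{k+1}=\delta_k\Delta_k$ and $M_k=\Delta_kB_k^{-1}$. Write
$$\|x\|_k^2=x^{\mathrm T}M_kx,\qquad q_k(x)=\|x-x_k\|_k^2-\Delta_k,$$
so that $E_k=\{q_k\le0\}$. By the Sherman–Morrison formula, $M_{k+1}=M_k+\lambda aa^{\mathrm T}$ with $\lambda\ge0$. Moreover $M_{k+1}x_{k+1}-M_kx_k$ is a multiple of $a$. Hence, in terms of the slack $u=\beta-a^{\mathrm T}x$,
$$q_{k+1}=q_k+\lambda u^2-2\gamma u-\kappa\tag{2.2}$$
for some $\gamma$ and $\kappa$. Conversely, if $\lambda\ge0$ and (2.2) defines a function with negative minimum, then the two ellipsoids are related by (2.1).

The *volume radius* $\operatorname{vr}(E)$ is the radius of a ball with the volume of $E$. Thus $\operatorname{vr}(E_k)^2=\Delta_k/(\det M_k)^{1/n}$. A run is *tame* if
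$$\ln\frac{\operatorname{vr}(E_l)}{\operatorname{vr}(E_k)}\le\min\Big\{\frac{l-k}{\sqrt n},\ 1+\frac{l-k}{n^{3/2}}\Big\}\qquad\text{for all }k<l.\tag{2.3}$$
Runs with nonincreasing volumes are tame. The extra room in (2.3) accommodates the algorithm of Section 4.

Our test problem is
$$\text{minimize }\ \xi_1+\dots+\xi_n\quad\text{subject to }\ \xi_1,\dots,\xi_n\ge0.\tag{2.4}$$
Put $\xi_0=-(\xi_1+\dots+\xi_n)$ and $m=n+1$. We identify the space of (2.4) with
$$V=\{x=(\xi_0,\dots,\xi_n)\in R^m\mid \textstyle\sum_i\xi_i=0\},$$
with the Euclidean norm of $R^m$. The optimal solution is the origin. An objective function cut reads $\xi_0\ge-\bar z$ with $\bar z\ge0$, however $\bar z$ was found.

A surrogate of at most $s$ inequalities therefore reads $w^{\mathrm T}x\ge-b$, where $b\ge0$ and $w\ge0$ has between $1$ and $s$ nonzero entries. A run with such cuts is an *$s$-run*. A valid step stays valid when its half-space is made smaller, so in proving lower bounds we may take $b=0$.

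Without a condition such as (2.3) there is no lower bound depending on $\epsilon$. Start from $\|x\|^2-1$ and subtract $2\gamma\xi_j$ for $j=1,\dots,n$ in turn. These are rank-one steps, and on the resulting very large ellipsoid $\xi_0\le1/(2\gamma)$, where $\gamma>0$ is arbitrary.

## 3. The lower bound

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $N=m/s\ge C$, and let $E_0,\dots,E_K$ be a tame $s$-run for* (2.4) *with $K\le\mathrm e^{N/C}$. Suppose $E_0$ lies between the balls of radii $1$ and $R$ about the origin. Then $E_K$ contains the ball about the origin of radius*
$$(mR)^{-C}\exp(-CK/N^{3/2}).$$

The minimum of the objective over this ball is at most minus half its radius. So if $\epsilon\le(2mR)^{-2C}$, the objective cannot be at least $-\epsilon$ throughout $E_K$ unless
$$K\ge\min\{\mathrm e^{N/C},\ N^{3/2}\ln(1/\epsilon)/(2C)\}.$$
This is statement (a).

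The idea of the proof is that a step which thins the ellipsoid along a coordinate must also push the center along it. In $N/4$ steps at most a quarter of the coordinates are touched, and the pushes cannot cancel. Since the origin stays in the ellipsoid, their total is limited. Extremely deep cuts need a separate argument.

Throughout this section $K\ge1$, $N\ge4$, and the constants in $O(\cdot)$ are absolute.

Write $q_k(x)=\|x\|_k^2-2g_k^{\mathrm T}x-\zeta_k$, and choose $\Delta_0$ so that $\zeta_0=1$. Since $q_0(x)+q_0(-x)=2(\|x\|_0^2-1)$, the hypothesis on $E_0$ gives
$$R^{-2}I\preceq M_0\preceq I,\qquad \Delta_0=1+\|x_0\|_0^2\le1+R^2.$$

Consider step $k$, with $u=w^{\mathrm T}x$ and $U=\max_{E_k}u$. We often omit the index $k$ and write $+$ for $k+1$. Every value in $[0,U]$ is taken by $u$ at a boundary point of $E_k$, and that point belongs to $E_{k+1}$. Hence
$$\lambda u^2-2\gamma u-\kappa\le0\qquad(0\le u\le U).\tag{3.1}$$
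It follows that $q_{k+1}\le q_k$ on $E_k\cap H_k$, that $\kappa=\zeta_+-\zeta\ge0$, and that
$$1\le\zeta_k\le\Delta_k,\qquad |g_k^{\mathrm T}x|\le\sqrt{\Delta_k}\,\|x\|_k.\tag{3.2}$$

Let $\omega=\max_{E_k}w^{\mathrm T}(x-x_k)$, so that $|w^{\mathrm T}x|\le\omega\|x\|_k/\sqrt\Delta$. Let $\alpha=-w^{\mathrm T}x_k/\omega$ be the depth of the cut. Define $\omega_+$ and $\alpha_+$ in the same way from $E_{k+1}$ and the same $w$. Put $\rho=\omega_+/\omega$, so that $\rho^2=\delta(1-\sigma)$.

The minimum of $q_k$ on the hyperplane $w^{\mathrm T}x=u$ is $\Delta[(u/\omega+\alpha)^2-1]$. Comparing coefficients in (2.2) gives
$$\lambda=\frac{\Delta_+}{\omega_+^2}-\frac{\Delta}{\omega^2}=\frac{\sigma\Delta_+}{\omega_+^2},\qquad \gamma=\frac{\Delta_+}{\omega_+}\Big(\frac{\alpha\rho}{\delta}-\alpha_+\Big),\qquad \kappa=S_+-S,\tag{3.3}$$
where $S=\Delta(1-\alpha^2)\ge\zeta$ and $S_+=\Delta_+(1-\alpha_+^2)$. Thus $1\le S_+/S\le\zeta_+/\zeta$. With
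$$\eta=\eta_k=|\ln\delta|+\ln(\zeta_+/\zeta),$$
we obtain
$$\kappa\le\eta\Delta_+,\qquad \Big|\ln\frac{1-\alpha_+^2}{1-\alpha^2}\Big|\le\eta,\qquad 1-\alpha\le(1-\alpha_+)\rho.\tag{3.4}$$
The last inequality says that the maximum of $u$ over $E_{k+1}$ is at least $U=(1-\alpha)\omega$.

Our first lemma compares the push $\gamma$ with the thinning $\lambda$.

**Lemma 3.2.** *Let $\tilde\gamma=\gamma+50\eta\Delta_+/\omega_+$. Then $2\tilde\gamma\ge\lambda\max\{U,\ \omega_+/100\}$.*

**Proof.** If $U\ge\omega_+/100$, then (3.1) and (3.4) give $\lambda U\le2\gamma+\kappa/U\le2\tilde\gamma$. Otherwise $1-\alpha<\rho/100$, and by (3.3) it suffices to show that
$$A:=2(\alpha\rho/\delta-\alpha_+)+100\eta\ge\sigma.$$

Suppose $\eta\ge1$. If $\alpha<0$, then $\rho>100$ and $\delta\ge\rho^2>\rho$. So $\alpha\rho/\delta\ge-1$ for either sign of $\alpha$, and $A\ge96$.

Suppose $\eta<1$. Then $\rho\le\sqrt\delta<2$, so $\alpha>0.98$. By (3.4), $1-\alpha_+^2<0.11$, and so $|\alpha_+|>0.94$. If $\alpha_+<0$, then $A>1$. If $\alpha_+>0$, then (3.4) gives $|\alpha^2-\alpha_+^2|\le0.11\eta$, whence $|\alpha-\alpha_+|\le\eta/10$. Therefore
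$$\rho\ge\frac{1-\alpha^2}{1-\alpha_+^2}\cdot\frac{1+\alpha_+}{1+\alpha}\ge\mathrm e^{-2\eta}.$$
Consequently $\sigma=1-\rho^2/\delta\le5\eta$ and $\alpha\rho/\delta-\alpha_+\ge-4\eta$. So $A\ge92\eta\ge\sigma$. ∎

We next define a measure of progress. Let $G_k=I+\sum_{t<k}\lambda_tw_tw_t^{\mathrm T}$, an $m\times m$ matrix with nonnegative entries. Its diagonal entries $d_{ki}$ are the *weights*. The Cauchy–Schwarz inequality gives
$$x^{\mathrm T}G_kx\le s\sum_id_{ki}\xi_i^2\qquad(x\in R^m).\tag{3.5}$$
On $V$ we have $\|x\|_k^2\le x^{\mathrm T}G_kx$. In particular, if $y,z\ge0$ and $y-z\in V$, then
$$\|y-z\|_k^2\le y^{\mathrm T}G_ky+z^{\mathrm T}G_kz.\tag{3.6}$$
Since $G_k\succeq I$, eigenvalue interlacing and Hadamard's inequality give $\det M_k\le\det G_k\le\prod_id_{ki}$.

Set
$$\Psi_k=\min_{Q>0}\ \sum_i\big[\ln(d_{ki}+Q)-\tfrac34\ln Q\big].$$
The minimizer $Q_k$ solves $\sum_iQ/(d_{ki}+Q)=3m/4$. So $Q_0=3$, the $Q_k$ are nondecreasing, and at least $m/2$ coordinates satisfy $d_{ki}\le Q_k$. We call these coordinates *low* at time $k$. Also $\Psi_0\le m$ and $\Psi_k\ge\frac14\sum_i\ln(d_{ki}+Q_k)$.

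Put
$$D_k=\frac1n\ln\frac{\det M_k}{\det M_0},\qquad T=1+\ln R+\frac K{N^{3/2}}+\frac{\Psi_K}m.$$
The $D_k$ are nondecreasing, and the preceding bounds show that $D_K$ and $\ln Q_K$ are $O(T)$. Tameness states that
$$\ln(\Delta_l/\Delta_k)\le D_l-D_k+2\min\{(l-k)/\sqrt n,\ 1+(l-k)/n^{3/2}\}.\tag{3.7}$$
Together with (3.2), this gives
$$\max_k\ln\Delta_k=O(T),\qquad \sum_k\eta_k\le2\sum_k(\ln\delta_k)^++\ln\Delta_0+\ln\zeta_K=O(T+K/\sqrt n).\tag{3.8}$$

**Lemma 3.3.** *Let $y_{ki}=\lambda_kw_{ki}^2/(d_{k+1,i}+Q_k)$. Then*
$$\frac1m\sum_{k<K}\sum_iy_{ki}=O\Big(\frac T{\sqrt N}+\frac K{N^{3/2}}\Big).$$

**Proof.** Working from the left, divide $\{0,\dots,K\}$ into maximal intervals $[a,b]$ such that $b-a\le N/4$ and $|\ln(\Delta_k/\Delta_a)|\le4$ for all $k\in[a,b]$.

At most $4K/N$ intervals end because of their length. By (3.7), $\ln(\Delta_{b+1}/\Delta_a)$ is at most $2$ plus a nonnegative quantity whose sum over all intervals is $O(T)$. So $O(T)$ intervals end with a rise of more than $4$, and the total rise over these two kinds of interval is $O(T+K/N)$. Every other interval except the last ends with a fall of more than $4$. Since $0\le\ln\Delta_k=O(T)$, there are $O(T+K/N)$ intervals in all.

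A step between two intervals contributes at most $s$ to the double sum. Now fix an interval $[a,b]$ and put $Q=Q_a$. The cuts $w_a,\dots,w_{b-1}$ touch at most $m/4$ coordinates. So the set $F$ of untouched coordinates that are low at time $a$ has $|F|\ge m/4$. Let $f$ be the indicator vector of $F$ divided by $|F|$. For $i\notin F$ and $k\in[a,b]$ put
$$v_i=e_i-f,\qquad \mu_{ki}=d_{ki}+Q,\qquad p_{ki}=g_k^{\mathrm T}v_i.$$
By (3.5), $f^{\mathrm T}G_kf\le sQ/|F|\le Q$. Hence $\|v_i\|_k^2\le\mu_{ki}$ by (3.6).

Take a step within the interval and a coordinate with $w_i>0$. Then $p_+=p+\gamma w_i$ and $\mu_+=\mu+\lambda w_i^2$. The point $(2p/\mu)v_i$ lies in $E_k$, so $U\ge2pw_i/\mu$. For either sign of $p$, Lemma 3.2 gives
$$p\Big(\frac1{\sqrt\mu}-\frac1{\sqrt{\mu_+}}\Big)\le\frac{\max\{p,0\}\,\lambda w_i^2}{2\mu\sqrt{\mu_+}}\le\frac{\lambda Uw_i}{4\sqrt{\mu_+}}\le\frac{\tilde\gamma w_i}{2\sqrt{\mu_+}}.$$
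Since $w_i=w^{\mathrm T}v_i$, we also have $\omega_+\ge w_i\sqrt{\Delta_+/\mu_+}$. Using Lemma 3.2 again,
$$\frac{p_+}{\sqrt{\mu_+}}-\frac p{\sqrt\mu}\ \ge\ \Big(\frac{\lambda\omega_+}{400}-\frac{50\eta\Delta_+}{\omega_+}\Big)\frac{w_i}{\sqrt{\mu_+}}\ \ge\ \sqrt{\Delta_+}\Big(\frac{y_{ki}}{400}-50\eta\Big).\tag{3.9}$$
If $w_i=0$, the ratio $p/\sqrt\mu$ does not change.

The sum $\sum_{i\notin F}p_{ki}/\sqrt{\mu_{ki}}$ equals $g_k^{\mathrm T}v$, where $v=\sum_{i\notin F}v_i/\sqrt{\mu_{ki}}$. Off $F$ the entries of $v$ are $1/\sqrt{\mu_{ki}}$. On $F$ their absolute values are at most $m/(|F|\sqrt Q)$. By (3.5), $\|v\|_k^2\le s(m+m^2/|F|)\le5sm$, and so $|g_k^{\mathrm T}v|\le\sqrt{5sm\Delta_k}$.

Now sum (3.9) over the interval, on which $\Delta_k$ varies by a bounded factor. The left side telescopes. So the interval contributes $O(\sqrt{sm}+s\sum_{a\le k<b}\eta_k)$ to the double sum. Adding over the intervals, and using (3.8) and $\sqrt{sm}=m/\sqrt N$, proves the lemma. ∎

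Since $y_{ki}<1$, Lemma 3.3 does not control steps that multiply a weight by a huge factor. To treat these, we show that a point deep inside one ellipsoid can be kept deep inside later ones.

**Lemma 3.4.** *Let $k\le k'\le K$, let $\Delta^*=\max_{k\le t\le k'}\Delta_t$, and let $r,P>0$. Suppose that $l$ is low at time $k$, that $q_k(r(e_i-e_l))\le-P$, and that*
$$40\,(1+(k'-k)/N)\,r\sqrt{Q_{k'}\Delta^*}\le P.$$
*Then there is an $l'$ with $d_{k'l'}\le Q_{k'}$ and $q_{k'}(r(e_i-e_{l'}))\le-P/2$. If $k'<K$, this point can be taken in $H_{k'}$.*

**Proof.** Split $k,\dots,k'$ into at most $1+4(k'-k)/N$ groups of at most $\lceil N/4\rceil$ consecutive indices. The cuts of one group touch fewer than $m/2$ coordinates. At the start of each group, replace $l$ by a coordinate that is then low and that the group does not touch.

At that time both the old and the new coordinate have weight at most $Q_{k'}$. By (3.6), the point moves at most $r\sqrt{2Q_{k'}}$ in the current norm. This distance is at most $\sqrt{\Delta^*}$, because $P\le\Delta^*$. As the point starts in the current ellipsoid, the value of the current quadratic rises by at most $3r\sqrt{2Q_{k'}\Delta^*}$.

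These rises total at most $P/2$, so no replacement takes the point out of the ellipsoid. Within a group the point lies in $E_t\cap H_t$, where $q_{t+1}\le q_t$. ∎

Define the *height* of step $k$ by
$$h_k=\max_i\ \ln\frac{d_{k+1,i}+Q_k}{d_{ki}+Q_k},$$
and call the step a *jump* if $h_k\ge100(1+\eta_k)$.

**Lemma 3.5.** *The sum of the heights of the jumps is $O(T(1+\ln K)+K/N)$.*

**Proof.** We first study a single jump $k$, whose height is attained at $i$. Choose $l$ low at time $k$ with $w_l=0$. Put $v=e_i-e_l$, $\mu=d_{ki}+Q_k$ and $\mu_+=\mu+\lambda w_i^2=\mathrm e^{h_k}\mu$. Then $\|v\|_k^2\le\mu$ and $\|v\|_{k+1}^2\le\mu_+$. Since $w_i^2\le\omega^2\mu/\Delta$, (3.3) gives
$$\delta/\rho^2=1+\lambda\omega^2/\Delta\ge\mathrm e^{h_k}.$$
So $\rho\le\mathrm e^{(\eta-h_k)/2}$, and $1-\alpha\le2\rho$ by (3.4). In particular $\alpha>0$, so the minimum of $q_k$ over $H_k$ is $-S\ge-4\Delta\rho$. Hence
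$$q_k\ge-4\Delta_k\mathrm e^{-h_k/3}\quad\text{on }H_k.\tag{3.10}$$
Applied at the origin, this shows that $h_k=O(T)$.

By (3.4), $1-\alpha_+^2\le2\mathrm e^\eta(1-\alpha)\le2\mathrm e^\eta\rho(1-\alpha_+)$. Thus $1+\alpha_+\le2\mathrm e^\eta\rho<0.1$, and (3.3) gives $\gamma\ge0.9\Delta_+/\omega_+\ge0.9\sqrt{\lambda\Delta_+}$. Therefore
$$g_{k+1}^{\mathrm T}v=g_k^{\mathrm T}v+\gamma w_i\ge-\sqrt{\Delta\mu}+0.9\sqrt{\Delta_+(\mu_+-\mu)}\ge\tfrac34\sqrt{\Delta_+\mu_+}.$$
With $r=\sqrt{\Delta_+/\mu_+}$ we conclude that
$$q_{k+1}(rv)\le-\Delta_{k+1}/2,\qquad r^2\le\mathrm e^{-h_k}\Delta_{k+1}/Q_k.\tag{3.11}$$

Next we show that high jumps are far apart. The quantity $\Theta_t=D_t+\ln Q_t+2t/n^{3/2}$ is nonnegative, nondecreasing and $O(T)$. We claim that if $k<k'$ are jumps of height at least $h\ge100$, then
$$\Theta_{k'}-\Theta_k\ge h/4\quad\text{or}\quad k'-k\ge Nh^2.\tag{3.12}$$
Suppose not, and let $\Delta^*=\max_{k<t\le k'}\Delta_t$. By (3.7),
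$$(\Delta^*/\Delta_{k+1})(Q_{k'}/Q_k)\le\mathrm e^{2+h/4}.$$
Since $80\mathrm e(1+h^2)\le\mathrm e^{3h/8}$, Lemma 3.4 applies to the point in (3.11), starting at time $k+1$ with $P=\Delta_{k+1}/2$. It gives a point of $H_{k'}$ where $q_{k'}\le-\Delta_{k+1}/4$. Then (3.10) for $k'$ yields $1\le16\,\mathrm e^{2-h/12}$, which is false. This proves (3.12).

Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the heights of the jumps. Apply (3.12) to the $\nu-1$ gaps in time between the $\nu$ highest jumps. We get
$$\nu-1\le O(T)/h_{(\nu)}+K/(Nh_{(\nu)}^2).$$
So there are $O(T+K/N)$ jumps, and for $\nu\ge2$
$$h_{(\nu)}=O\big(T/\nu+\sqrt{K/(N\nu)}\big).$$
Also $h_{(1)}=O(T)$, and there are at most $K$ jumps. Summing over $\nu$ proves the lemma. ∎

**Proof of Theorem 3.1.** Using $Q_k$ in the minimum that defines $\Psi_{k+1}$, we have
$$\Psi_{k+1}-\Psi_k\le\sum_i\ln\frac{d_{k+1,i}+Q_k}{d_{ki}+Q_k}.$$
For a jump the right side is at most $sh_k$. For any other step it is at most $101\sum_iy_{ki}+100s\eta_k$, because $z\le(1+z)(1-\mathrm e^{-z})$ for $z\ge0$. Lemmas 3.3 and 3.5, with (3.8), now give
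$$\frac{\Psi_K}m\le1+O\Big(\frac1{\sqrt N}+\frac{\ln K}N\Big)T+O\Big(\frac K{N^{3/2}}\Big).$$
If $C$ is large enough, the coefficient of $T$ is at most $\frac12$. The definition of $T$ then yields
$$T=O(1+\ln R+K/N^{3/2}).\tag{3.13}$$

It remains to find the ball. Let $\Delta^*=\max_k\Delta_k$ and $1/r=80(1+K/N)\sqrt{Q_K\Delta^*}$. By convexity, $q_0\le-\frac12$ on the ball of radius $\frac12$. So Lemma 3.4 gives, for each $i$, an $l$ with $d_{Kl}\le Q_K$ and $r(e_i-e_l)\in E_K$. As $0\in E_K$, we have $\|e_i-e_l\|_K\le2\sqrt{\Delta^*}/r$. Hence for all $i$ and $j$
$$\|e_i-e_j\|_K\le4\sqrt{\Delta^*}/r+\sqrt{2Q_K}\le5\sqrt{\Delta^*}/r.$$
Writing $x\in V$ as $\sum_i\xi_i(e_i-e_0)$ gives $\|x\|_K\le5\sqrt{m\Delta^*}\,\|x\|/r$. By (3.2), $q_K(x)\le0$ whenever $\|x\|_K\le1/(3\sqrt{\Delta^*})$.

So $E_K$ contains the ball of radius $r/(15\sqrt m\,\Delta^*)$. The logarithm of the reciprocal of this radius is $O(T+\ln m)$, and (3.13) completes the proof. ∎

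The theorem covers deepest cuts, objective function cuts and the shape-preserving steps of [5]. With $s=2$ it also covers the surrogate cuts in the algorithm of that paper. It does not cover two-sided cuts, cuts on added upper bounds, resets of $B_k$, or the weight-decreasing steps of [14].

## 4. The algorithm

We now show that the exponent $3/2$ can be reached on general problems. Consider
$$\text{minimize }\ a_0^{\mathrm T}x\quad\text{subject to }\ a_i^{\mathrm T}x\le\beta_i,\quad i=1,\dots,m-1,\tag{4.1}$$
where $x\in R^n$, the $a_i$ are unit vectors, and now $m\ge n$ is arbitrary. After scaling, we assume that the open unit ball contains an optimal solution $x^*$, of value $z^*$, and a ball of feasible points of radius $r$. Let $\beta_0$ be the current upper bound on $z^*$, and put $u_i(x)=\beta_i-a_i^{\mathrm T}x$ for $0\le i<m$.

The current ellipsoid is $E=\{q\le0\}$, where $q(x)=\|x-\hat x\|_M^2-\Delta$ and $\|x\|_M^2=x^{\mathrm T}Mx$. The algorithm also keeps multipliers $h_i\ge0$ that have not yet been applied to $q$. Put
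$$q^h=q-2\sum_ih_iu_i,$$
and let $y$ be the minimizer of $q^h$. The multipliers are built up in small, cheap steps. A cut is made when one of them is large enough.

*Initialization.* Set $\theta=1/(8\sqrt m)$, $\mu=1/(16m)$, $q(x)=\|x\|^2-1$, $\Lambda=1$ and $\beta_0=1$. Set $d_i=1/m$ and $h_i=0$ for all $i$.

*Iteration $k$.*

> *Reset.* If $\Delta<\Lambda/2$, set $h\leftarrow0$ and $\Lambda\leftarrow\Delta$.
>
> *Pricing.* If $y$ is feasible and $a_0^{\mathrm T}y<\beta_0$, set $\bar x\leftarrow y$ and $\beta_0\leftarrow a_0^{\mathrm T}y$.
> Choose any $i\ge0$ with $u_i(y)\le0$.
> Set $h_i\leftarrow h_i+\mu\sqrt{d_i\Lambda}$, and then $\Lambda\leftarrow(1+\mu^2)\Lambda$.
> If $h_i<\theta\sqrt{d_i\Lambda}$, repeat Pricing with the new $y$.
>
> *Update.* Set $q\leftarrow q+\theta d_iu_i^2-2h_iu_i$. Then set $d_i\leftarrow(1+\theta)d_i$ and $h_i\leftarrow0$.

**Remarks.** (1) An index $i$ always exists in Pricing, since $u_0(y)\le0$ at that point if $y$ is feasible.

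(2) Pricing does not change $E$. We include its cost in the operation count. It inspects the constraints $O(m^2)$ times per digit, so we claim no saving in calls to a separation oracle.

**Theorem 4.1.** *The ellipsoids of the algorithm form a tame run in which each cut is a single inequality $u_i\ge0$. No ball in $E_k$ has radius greater than*
$$\sqrt{2m}\,\exp(-k/(25m^{3/2})).$$
*Let $0<\epsilon\le1$ and $L=\ln(\sqrt{8m}/(r\epsilon))$. A feasible $\bar x$ with $a_0^{\mathrm T}\bar x\le z^*+\epsilon$ is found within $1+25m^{3/2}L$ iterations, using $O(m^{7/2}L)$ arithmetic operations and square roots.*

**Proof.** *Invariants.* We always have $M\succeq\sum_id_ia_ia_i^{\mathrm T}$. Hence
$$a_i^{\mathrm T}M^{-1}a_i\le1/d_i,\qquad \|\hat x-y\|_M^2\le\sum_ih_i^2/d_i.$$
Subtracting $2tu_i$ from a quadratic with matrix $M$ and minimizer $z$ lowers its minimum by
$$2tu_i(z)+t^2a_i^{\mathrm T}M^{-1}a_i.\tag{4.2}$$
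So a pricing step lowers $\min q^h$ by at most $\mu^2\Lambda$. Lowering $\beta_0$ and performing Update can only increase $q^h$. Thus $\min q^h\ge-\Lambda$ throughout.

At the start of each iteration and each pricing step, $h_j<\theta\sqrt{d_j\Lambda}$ for all $j$. Therefore $\|\hat x-y\|_M\le\sqrt\Lambda/8$. Assume inductively that $q(x^*)<0$. Since $q^h(x^*)\le q(x^*)$, we have $\|x^*-y\|_M^2\le\Lambda$, and
$$\Delta=\|x^*-\hat x\|_M^2-q(x^*)\le\big(\|x^*-y\|_M+\sqrt\Lambda/8\big)^2-q^h(x^*)\le(9/8)^2\Lambda.\tag{4.3}$$

*Validity.* At Update, let $y$ be the last point tested, so that $u_i(y)\le0$. For $x\in E$,
$$u_i(x)\le\|x-y\|_M/\sqrt{d_i}\le2\sqrt{\Lambda/d_i}\le2h_i/(\theta d_i).$$
Hence $q$ does not increase on $E\cap\{u_i\ge0\}$. So Update is a rank-one step, and $q(x^*)$ remains negative.

*Growth of $\Lambda$.* Let $P=\sum_jh_j/\sqrt{d_j\Lambda}$. At the start of each iteration and each pricing step, $0\le P\le m\theta$. A pricing step replaces $P$ by $(P+\mu)/\sqrt{1+\mu^2}\ge P+\mu/2$, so Pricing terminates. Update lowers $P$ by at most $\theta+\mu\le2\theta$, and a reset lowers it by at most $m\theta$.

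Consider the period from just before or just after Reset in iteration $k$ to the start of iteration $l$. Suppose it contains $\nu$ resets. Then it contains at most
$$(2/\mu)\big[2\theta(l-k)+(\nu+1)m\theta\big]\tag{4.4}$$
pricing steps. Each of these raises $\ln\Lambda$ by at most $\mu^2$, and each reset lowers it by more than $\ln2$. So $\ln\Lambda$ rises in this period by at most
$$\frac\theta8+\frac{\theta(l-k)}{4m}-\frac\nu2.\tag{4.5}$$

*Tameness.* After Reset, $\Lambda\le2\Delta$. So (4.3) and (4.5) give $\ln(\Delta_l/\Delta_k)\le1+(l-k)/n^{3/2}$. At Update we have $\Lambda\le3\Delta$, $h_i\le2\theta\sqrt{d_i\Lambda}$ and $u_i(\hat x)\le\sqrt{\Lambda/d_i}/8$. By (4.2),
$$\Delta_+\le\Delta+(\theta/2+4\theta^2)\Lambda\le(1+3\theta)\Delta.$$
Since $\det M$ increases, these two bounds imply (2.3).

*Convergence.* In $k$ iterations some index $i$ is used at least $k/m$ times, so $d_i\ge\exp(0.9\theta k/m)/m$. By (4.3) and (4.5), $\Delta_k\le2\exp(\theta k/(4m))$. A ball in $E_k$ has squared radius at most $\Delta_k/d_i$, which gives the stated bound.

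Shrink the feasible ball of radius $r$ toward $x^*$ by the factor $\epsilon/2$. The result is a feasible ball of radius $r\epsilon/2$ in $E_0$, on which $a_0^{\mathrm T}x\le\min\{1,z^*+\epsilon\}$. Until the required $\bar x$ is found, this ball satisfies every cut and so lies in $E_k$. That is impossible for $k>25m^{3/2}L$.

*Work.* Until $\bar x$ is found, $\Delta\ge(r\epsilon/2)^2$, because $M\succeq I$. By (4.3) and (4.5) there are $O(L)$ resets. By (4.4) there are $O(m^2L)$ pricing steps. With $A=[a_0,\dots,a_{m-1}]$, maintain $M^{-1}A$ and $A^{\mathrm T}M^{-1}A$. A pricing step changes $y$ and its slacks by multiples of one column of these matrices, at cost $O(m)$. Reset and Update cost $O(m^2)$, and the initialization costs $O(m^2n)$. The total is $O(m^{7/2}L)$. ∎

For $m=O(n)$ the ellipsoids therefore become thinner by a factor $\mathrm e$ every $O(n^{3/2})$ iterations on average. By Theorem 3.1, no tame method with single-inequality cuts can guarantee a better order over runs of subexponential length.

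## 5. Cyclic runs

We return to (2.4), with $m=n+1$. We construct sequences that use the cuts $\xi_0\ge0,\dots,\xi_n\ge0$ cyclically, and in which each ellipsoid is a smaller copy of the one before.

Write $x(J)=\sum_{i\in J}\xi_i$. Let $G$ be a symmetric positive definite circulant matrix of order $m$ with unit diagonal. Suppose that $\Gamma\ge1$ satisfies
$$|x(J)|\le\Gamma\|x\|_G,\qquad \Big|\sum_{i\in J}\xi_i(Gx)_i\Big|\le\Gamma\|x\|_G^2\tag{5.1}$$
for all $x\in R^m$ and all sets $J=\{j,\dots,m-1\}$. Put $\theta=1/(20\Gamma)$ and $t=\mathrm e^{\theta/m}$. Let $W_k$ be the diagonal matrix with entry $t^j$ in position $j\bmod m$, for $k\le j<k+m$. For a parameter $b\in[0,2]$, define on $V$
$$q_k(x)=x^{\mathrm T}W_k^2Gx-2b\,\mathbf 1^{\mathrm T}W_kx-1.$$

The diagonals of $W_0-I$ and $W_0^2-I$ are nonnegative combinations of the indicators of the sets $J$. The coefficients sum to at most $\mathrm e^\theta-1\le1.03\theta$ and $\mathrm e^{2\theta}-1\le2.11\theta$, respectively. Since $\mathbf 1^{\mathrm T}x=0$ on $V$, (5.1) gives
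$$\big|q_0(x)-(\|x\|_G^2-1)\big|\le0.11\|x\|_G^2+0.21\|x\|_G.\tag{5.2}$$
So $E_0=\{q_0\le0\}$ is an ellipsoid between the $G$-balls of radii $0.8$ and $1.2$.

Let $\Pi$ be the cyclic shift, $(\Pi x)_j=\xi_{j+1}$. Then $q_k(x)=q_0(t^k\Pi^kx)$, and so $E_k=t^{-k}\Pi^{-k}E_0$. Furthermore
$$q_1(x)-q_0(x)=(\mathrm e^\theta-1)\,\xi_0\,\big[(\mathrm e^\theta+1)(Gx)_0-2b\big].\tag{5.3}$$
On $E_0$ we have $(Gx)_0\le\|x\|_G\le1.2$, so for $b=2$ the bracket is negative there. Whenever the bracket is nonpositive on $E_0$, symmetry gives
$$E_{k+1}\supseteq E_k\cap\{\xi_{k\bmod m}\ge0\}\qquad\text{for all }k.$$

*Rank-one steps.* Take $G=I$ and $\Gamma=\sqrt m$. Then (5.3) has the form (2.2), with $\kappa=0$ and $\delta=1$. By continuity we can choose $b\in(0,2)$ so that the maximum of the bracket over $E_0$ is zero.

With this choice, consecutive ellipsoids meet the cutting hyperplane in the same set and have the same point of largest slack. These two properties define the one-parameter family of [5, Theorem 2.1]. In the notation of Section 3 they give $\alpha_+^2=\alpha^2$ and $1-\alpha=(1-\alpha_+)\rho$, with $\rho<1$. Hence $\alpha_+=-\alpha<0$. So every cut is violated, and the step length is $\tau=2\alpha/(1+\alpha)$. The new center satisfies the cut by the same relative margin by which the old one violated it.

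*Surrogate cuts.* Divide $\{1,\dots,n\}$ into $\lceil n/s\rceil$ blocks of size at most $s$, and let $\{0\}$ be one more block. Let $m'=\lceil n/s\rceil+1$, and let $q_k'$ be the quadratics above for order $m'$ and $G=I$. Let $z(x)$ be the vector of block sums of $x$. Let $x^\perp$ be the projection of $x$ on the subspace where all block sums vanish. Put
$$q_k(x)=q_k'(z(x))+\|x^\perp\|^2.$$
If $q_k(x)\le0$, then $q_k'(z(x))\le0$. So these functions define an $s$-run, and its volumes decrease. By (5.2), its initial ellipsoid lies between the balls of radii $1/(2\sqrt s)$ and $2$. We have proved the following.

**Theorem 5.1.** *For $1\le s\le n$ there is an $s$-run for* (2.4) *with decreasing volumes, with objective cuts at the optimal value, and with $E_0$ between the balls of radii $1/(2\sqrt s)$ and $2$ about the origin, such that on $E_k$*
$$|\xi_0|\le1.2\exp\Big(-\frac{k}{20(\lceil n/s\rceil+1)^{3/2}}\Big).$$

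The power of $N$ in Theorem 3.1 is therefore exact for every $s$ in its range. A different choice of $G$ shows that the rank-one form (2.1) is essential to that theorem.

**Theorem 5.2.** *Let $m=n+1=2^\ell$ with $\ell\ge2$. There are ellipsoids $E_k\subset V$ such that $E_{k+1}\supseteq E_k\cap\{\xi_{k\bmod m}\ge0\}$ and*
$$E_k=\exp(-k/(100m\ell))\,\Pi^{-k}E_0.$$
*The matrices of consecutive defining quadratics differ by a matrix of rank at most two. The ellipsoid $E_0$ lies between the balls of radii $0.8/\sqrt m$ and $1.2\sqrt\ell$ about the origin.*

**Proof.** We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. Arrange the coordinates on a circle. Let $\mathcal D_a$ be the family of dyadic arcs of lengths $1,2,\dots,m/2$, rotated through $a$ places. Define
$$\|x\|_{(a)}^2=\frac1\ell\sum_{A\in\mathcal D_a}x(A)^2,\qquad x^{\mathrm T}Gx=\frac1m\sum_{a=0}^{m-1}\|x\|_{(a)}^2.$$
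Then $G$ is circulant with unit diagonal, and $I/\ell\preceq G\preceq mI$. It suffices to verify (5.1) with $\Gamma=5\ell$.

For any collection of at most $2\ell$ members of $\mathcal D_a$, the Cauchy–Schwarz inequality gives $\sum|x(A)|\le\sqrt2\,\ell\|x\|_{(a)}$. Every arc $J$ is a disjoint union of members of $\mathcal D_a$, at most two of each length. Hence $|x(J)|\le\sqrt2\,\ell\|x\|_{(a)}$. Squaring and averaging over $a$ gives the first inequality in (5.1).

The sum in the second inequality is the average over $a$ of
$$\frac1\ell\sum_{A\in\mathcal D_a}x(A)\,x(A\cap J).$$
The arcs $A\subseteq J$ contribute between $0$ and $\|x\|_{(a)}^2$. At most $2\ell$ arcs meet both $J$ and its complement. For each of these, $A\cap J$ consists of at most two arcs, so $|x(A\cap J)|\le2\sqrt2\,\ell\|x\|_{(a)}$. Together they contribute at most $4\ell\|x\|_{(a)}^2$ in absolute value. Averaging over $a$ completes the proof. ∎

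Theorem 5.2 concerns only problem (2.4). We do not know whether rank-two updates can give a nearly linear number of iterations per digit on all problems with $O(n)$ constraints.
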